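# Long-Horizon Control with ϕ-Divergence-Risk: A Sharp Threshold in the Growth of ϕ

Claude

*Autonomous unpublished manuscript*

**Abstract**—ϕ-Divergence-Risk (PhiD-R) encodes a risk preference in a convex function $\phi$. This paper asks whether the choice of $\phi$ still affects the optimal policy when the horizon $T$ is long. For finite irreducible Markov decision processes, the answer changes exactly at the growth rate $y\sqrt{\log y}$. If $\phi$ grows faster, the optimal risk premium is $O(\sqrt T)$, and one stationary policy attains its leading term for all such $\phi$ and all divergence levels. For every other superlinear $\phi$, the premium of the best Markov policy can exceed the optimum by an arbitrarily large factor. When $\phi(y)\sim b\,y(\log y)^\alpha$ with $0<\alpha\le 1/2$, we determine the optimal premium on the scale $T^{1-\alpha}$, including its constant. It is approached by an explicit policy that raises its entropic risk aversion with the running excess cost. We also find the exact growth rate for divergences of linear growth.

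**Index Terms**—risk-sensitive control, ϕ-divergence, state augmentation, large deviations

## I. INTRODUCTION

Risk-sensitive reinforcement learning (RL) evaluates a policy by a risk measure of its total cost. Ni and Lai [1] propose the class PhiD-R of [2], in which the risk is the largest expected cost over a ϕ-divergence ball. The class contains Conditional Value-at-Risk (CVaR) and Entropic Value-at-Risk (EVaR).

Two design choices underlie [1]. The user selects $\phi$ and the radius $\beta$ to match a preference. The search then runs over stationary policies, without adding the accumulated cost to the state. On short horizons the first choice affects the solution, and the second can lose optimality [3], [4]. On long horizons the total cost concentrates, so both effects might disappear. This raises the following question:

*For which $\phi$ does the choice of divergence, or the use of memory, still matter when the horizon is long?*

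We study the *risk premium*, the amount by which the risk exceeds $T$ times the optimal average cost. Our findings are as follows.

1) If $\phi(y)/(y\sqrt{\log y})\to\infty$, neither matters to leading order. The policy that minimizes first the mean and then the variance is optimal for all these divergences at once. This covers CVaR, EVaR and the $\chi^2$-divergence.

2) This growth condition is also necessary, with no regularity assumed on the growth of $\phi$. When it fails, memory can reduce the premium by an arbitrary factor, and two divergences can require incompatible policies.

3) For power-of-logarithm growth at and below the threshold, one rule gives the optimal premium. In the objective of [1], replace the total cost by a Gaussian and impose a floor on the auxiliary variable $\nu$. The floor is computed from entropic control problems on the original state space.

The closest earlier results concern sums of independent losses without control. Föllmer and Knispel obtain the square-root premium for EVaR [7] and study more general law-invariant measures in [8]. Knispel, Laeven and Svindland [9] prove square-root rates for a broad class, and Nendel [10] studies when the premium is sublinear. We give the exact boundary of the Gaussian regime within PhiD-R, determine what happens beyond it, and optimize over all history-dependent policies. We are not aware of earlier versions of the formulas in finding 3), even without control.

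In control, state augmentation for static risk is developed in [3]–[5], and EVaR is known to admit Markov optimal policies [6]. The mean-then-variance policy and the martingale decomposition used below go back to Mandl [11], [12]. The entropic eigenvalue problem is due to Howard and Matheson [13]. Marthe *et al.* [14] approximate tail objectives by selecting the best entropic-optimal policy, whereas our policy moves between such policies during a trajectory. Three further ideas are borrowed:

- Steering by the gradient of a potential comes from approachability theory [15].
- Lemma 3 is a Lindeberg argument of the kind used for nonlinear central limit theorems [16].
- Falling back on a worst-case policy comes from [17].

Section II recalls PhiD-R, and Section III formulates the problem. Section IV presents the policy and the theorems, Section V gives examples, and Section VI concludes. Complete proofs are in the appendices.

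## II. PRELIMINARIES

### A. ϕ-Divergence-Risk

Let $\phi$ be closed and convex on $[0,\infty)$, finite near $1$, with $\phi(1)=0$. Subtracting a multiple of $y-1$ does not change the divergence, so we take $\phi\ge0$. For $\beta>0$, the PhiD-R of a bounded cost $Z$ is
$$\rho(Z)=\sup\{\mathbb E[YZ]:\ Y\ge0,\ \mathbb EY=1,\ \mathbb E\phi(Y)\le\beta\}.\tag{1}$$
We call a density $Y$ satisfying these constraints *feasible*. The measure $\rho$ is coherent, and $\rho(Z)\ge\mathbb EZ$. Let $\phi^*(u)=\sup_{y\ge0}\{uy-\phi(y)\}$.

**Theorem 1** (Theorem 5.1 of [2]). *For bounded $Z$,*
$$\rho(Z)=\inf_{\nu>0,\,t\in\mathbb R}L(\nu,t;Z),\qquad L(\nu,t;Z)=t+\nu\beta+\nu\,\mathbb E\,\phi^*\!\Big(\frac{Z-t}{\nu}\Big).\tag{2}$$

This is the objective of [1] after the substitution $t=\nu(\omega-\beta)$. For a standard Gaussian variable $N$, we define $\rho(N)$ by (2). The function $\phi^*$ is convex and nondecreasing. It satisfies $\phi^*(u)\ge u$ for all $u$, and $\phi^*(u)\le0$ for $u\le0$.

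### B. Growth of the Divergence

We measure the growth of $\phi$ by the nondecreasing function
$$\psi(s)=e^{-s}\phi(e^s)\in[0,\infty],\qquad s\ge0.$$
Roughly, $\psi(s)$ is the divergence paid per unit of mass moved onto an event of probability $e^{-s}$. We call $\phi$ *superlinear* if $\psi(s)\to\infty$. The threshold will be $\psi(s)\asymp\sqrt s$, reflecting the classical duality between $y\sqrt{\log y}$ and Gaussian tails.

## III. PROBLEM STATEMENT

Consider a Markov decision process (MDP) with finite state and action sets, cost $C(x,a)\in[0,C_{\max}]$, kernel $P$ and initial state $x_0$. The total cost is undiscounted: $J_T=\sum_{k<T}C(x_k,a_k)$. Policies may be randomized and may depend on the history and on $T$. A policy is *Markov* if it has the form $\pi_k(a|x)$, which includes the stationary policies of [1]. Write $Pf(x,a)=\sum_{x'}P(x'|x,a)f(x')$.

**Assumption 1.** Every deterministic stationary policy induces an irreducible chain.

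**Mean and variance.** Let $g$ be the optimal average cost. By the optimality equation [18, Ch. 8], there is a function $h$ for which
$$\Delta(x,a):=C(x,a)+Ph(x,a)-h(x)-g$$
satisfies $\min_a\Delta(x,a)=0$ at every $x$. Put $\Delta_k=\Delta(x_k,a_k)$ and $\xi_{k+1}=h(x_{k+1})-Ph(x_k,a_k)$. The excess cost is
$$S_n:=J_n-ng=M_n+h(x_0)-h(x_n),\qquad M_n=\sum_{k<n}(\Delta_k+\xi_{k+1}).\tag{3}$$
The $\xi_{k+1}$ are bounded martingale differences. Denote their conditional variances by $v(x_k,a_k)$.

Now keep only the actions with $\Delta=0$, and use $v$ as the cost. Let $\sigma^2$ be the optimal average cost of this second MDP, and let $\pi^*$ be a deterministic stationary policy attaining it. Neither depends on $\phi$ or $\beta$.

**Entropic growth rates.** For a deterministic stationary $\pi$ and $\lambda\ge0$, let $\Lambda^\pi(\lambda)$ be the logarithm of the Perron root of the matrix
$$e^{\lambda(C(x,\pi(x))-g)}P(x'|x,\pi(x)).$$
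Put $\Lambda=\min_\pi\Lambda^\pi$. For $0<\alpha\le1/2$, define
$$\kappa_\alpha=\sup_{\lambda>0}\frac{\Lambda(\lambda)^{1-\alpha}}{\alpha^\alpha(1-\alpha)^{1-\alpha}\,\lambda},\qquad d=\lim_{\lambda\to\infty}\frac{\Lambda(\lambda)}{\lambda}.\tag{4}$$
Both are finite and nonnegative by Lemma 2 in Appendix C. Define $\kappa^*_\alpha$ in the same way from $\Lambda^{\pi^*}$.

**Objective.** The premium of a policy is $\rho(J_T)-Tg=\rho(S_T)$. Let $V_T$ be its infimum over all policies, and $V_T^{\rm M}$ its infimum over Markov policies. A sequence of policies is *asymptotically optimal* if its premium is $V_T+o(\max\{V_T,\sqrt T\})$.

## IV. OPTIMAL LONG-HORIZON POLICIES

For $c>0$ and $\lambda\ge0$, consider the conjugate pair
$$I_c(z)=(z^+/c)^{1/\alpha},\qquad H_c(\lambda)=\max_{z\ge0}\{\lambda z-I_c(z)\}=(1-\alpha)\,\alpha^{\frac{\alpha}{1-\alpha}}(c\lambda)^{\frac1{1-\alpha}}.$$
By (4), $\Lambda\le H_c$ on $[0,\infty)$ if and only if $c\ge\kappa_\alpha$.

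Fix $c_0>\kappa_\alpha$. By Lemma 2, both $\Lambda$ and $\Lambda^{\pi^*}$ equal $\sigma^2\lambda^2/2+o(\lambda^2)$ near zero. Hence there is $\lambda_0>0$ with $\Lambda^{\pi^*}\le H_{c_0}$ on $[0,\lambda_0]$. For $\alpha<1/2$ this holds because $1/(1-\alpha)<2$. For $\alpha=1/2$ it holds because $c_0^2/4>\kappa_{1/2}^2/4\ge\sigma^2/2$.

Let $\pi_\lambda=\pi^*$ for $\lambda\le\lambda_0$. For larger $\lambda$, let $\pi_\lambda$ minimize $\Lambda^\pi(\lambda)$. Then
$$\Lambda^{\pi_\lambda}(\lambda)\le H_{c_0}(\lambda)\quad\text{for all }\lambda\ge0.\tag{5}$$

---

**Algorithm 1** Entropic Control with Adaptive Risk Aversion

1. **Given:** horizon $T$, exponent $\alpha$, $c_0>\kappa_\alpha$ and $\epsilon\in(0,1]$.
2. Divide the horizon into blocks of length $\lceil\sqrt T\rceil$, the last possibly shorter.
3. At the first time $k$ of each block, set $\lambda=I_{c_0}'\big(S_k/(k+\epsilon T)\big)$.
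4. Follow $\pi_\lambda$ until the block ends.

---

**Theorem 2** (Optimal Premium). *Under Assumption 1, the following hold as $T\to\infty$.*

1) *If $\psi(s)/\sqrt s\to\infty$, then $V_T/\sqrt T\to\sigma\rho(N)$, and $\pi^*$ is asymptotically optimal.*

2) *If $\psi(s)\sim b\sqrt s$ with $b>0$, then*
$$\frac{V_T}{\sqrt T}\to\inf_{\nu>\kappa_{1/2}/b,\ t\in\mathbb R}L(\nu,t;\sigma N).$$

3) *If $\psi(s)\sim bs^\alpha$ with $b>0$ and $0<\alpha<1/2$, then*
$$\frac{V_T}{T^{1-\alpha}}\to\frac{\beta\kappa_\alpha}{b}.$$

4) *If $\psi(s)\to b<\infty$, then $V_T/T\to\delta d$, where*
$$\delta=\max\{\theta\in[0,1]:\phi(1-\theta)+b\theta\le\beta\}>0.$$

*In parts 2) and 3), Algorithm 1 comes arbitrarily close to the limit as $c_0\downarrow\kappa_\alpha$ and $\epsilon\downarrow0$.*

The next theorem identifies what is lost by not augmenting the state.

**Theorem 3** (Markov Policies). *Suppose in addition that each state has exactly one action with $\Delta=0$, and that the chain of $\pi^*$ is aperiodic. Then parts 2) and 3) of Theorem 2 hold for $V_T^{\rm M}$, with $\kappa_\alpha^*$ in place of $\kappa_\alpha$.*

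The last theorem shows that the threshold is exact.

**Theorem 4** (Sharpness).

1) *The policy $\pi^*$ is asymptotically optimal in every MDP satisfying Assumption 1 if and only if $\psi(s)/\sqrt s\to\infty$.*

2) *Suppose this condition fails and $\phi$ is superlinear. For every $\epsilon>0$, there is a two-state MDP satisfying Assumption 1 in which $V_T\le\epsilon V_T^{\rm M}$ along a sequence of horizons with $V_T^{\rm M}\to\infty$.*

3) *There is a two-state MDP satisfying Assumption 1 with the following property. Whenever $\psi_i(s)\sim b_is^{\alpha_i}$ with $b_i>0$ and $0<\alpha_1<\alpha_2<1/2$, no sequence of policies is asymptotically optimal for both divergences, whatever their levels $\beta_1,\beta_2$.*

*Proof Sketch.* A near-optimal pair $(\nu,t)$ in (2) bounds a $\phi^*$-moment of the cost, and hence its upper tail. No policy can make $\mathbb Ee^{\lambda S_T}$ grow more slowly than $e^{T\Lambda(\lambda)}$. Together these facts force a floor on $\nu$.

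For the converse, each $\lambda$ has its own optimal policy, but PhiD-R requires one policy that controls the whole tail. Algorithm 1 achieves this by choosing $\lambda$ as the slope of a solution of $W_\tau+H_{c_0}(W_z)=0$. It departs from $\pi^*$ with exponentially small probability, so the mean and the Gaussian fluctuations remain optimal. Appendices A and B give the details.

## V. EXAMPLES

### A. Standard Divergences

Table I applies Theorem 2 to the five divergences considered in [1], and to a family lying between them.

**TABLE I:** Leading term of the optimal premium.

| Divergence | Growth of $\psi$ | Leading term of $V_T$ |
|---|---|---|
| CVaR | eventually $\infty$ | $\mathrm{CVaR}(N)\,\sigma\sqrt T$ |
| $\chi^2$ | $e^s$ | $\rho(N)\,\sigma\sqrt T$ |
| KL (EVaR) | $s$ | $\sigma\sqrt{2\beta T}$ |
| $\int_1^{\max(y,1)}(\log r)^\alpha dr$, $0<\alpha<\frac12$ | $s^\alpha$ | $\beta\kappa_\alpha T^{1-\alpha}$ |
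| Squared Hellinger, $\beta\le2$ | bounded | $(\beta-\beta^2/4)\,dT$ |
| Total variation, $\beta\le1$ | bounded | $\beta\,dT$ |

### B. A Two-State Problem

Let $0<p\le1/10$, and take states $x\in\{0,1\}$ with two actions.

- The *risky* action costs $1+x$, and the next state is Bernoulli$(p)$.
- The *safe* action costs $2x+2p$, and the next state is $1-x$.

Assumption 1 holds. The optimality equation is solved by $g=1+p$ and $h(x)=x$, with $\Delta=0$ for the risky action and $\Delta=p$ for the safe action. Thus $\pi^*$ always plays the risky action, and the hypotheses of Theorem 3 hold.

We have $|S_n-M_n|\le1$. The increment of $M$ is a centered Bernoulli$(p)$ variable under the risky action and the constant $p$ under the safe action. Therefore
$$\Lambda^{\pi^*}(\lambda)=\log(1-p+pe^\lambda)-p\lambda,\qquad\Lambda(\lambda)=\min\{\Lambda^{\pi^*}(\lambda),\,p\lambda\}.\tag{6}$$
The safe action works as insurance. A policy with memory can buy it only after a bad run, at negligible expected cost. This family supplies all the examples in Theorem 4.

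## VI. CONCLUSION

Above the growth rate $y\sqrt{\log y}$, all PhiD-R objectives share one asymptotically optimal stationary policy. For long irreducible problems, this supports the unaugmented policy class of [1], while showing that $\phi$ and $\beta$ only rescale the leading term of the premium. At and below that rate, rare trajectories enter the leading term and memory can be essential.

The threshold theorem holds for all $\phi$, whereas the exact constants at and below it use the growth laws stated in Theorem 2. Discounted costs and radii $\beta$ that grow with $T$ are not covered.

## APPENDIX A
## PROOF OF THEOREMS 2 AND 3

Throughout, $K$ denotes a positive constant independent of $T$, whose value may change from line to line. By (3), every policy satisfies
$$\mathbb ES_T\ge-K,\qquad\mathbb E(S_T)^-\le K\sqrt T.\tag{7}$$

Set $\alpha=1/2$ in parts 1) and 2). In parts 1)–3), let $R_T=S_T/T^{1-\alpha}$. Let $R=\sigma N$ if $\alpha=1/2$, and $R=0$ otherwise. Under $\pi^*$, the martingale central limit theorem gives $R_T\Rightarrow R$, and $\mathbb ER_T^2\le K$. Define
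$$G(\nu_0)=\inf\{L(\nu,t;R):\nu>\nu_0,\ t\in\mathbb R\},\qquad\nu_0\ge0.$$
This function is nondecreasing and right-continuous. In part 1), $G(0)=\sigma\rho(N)$. In part 3), $G(\nu_0)=\beta\nu_0$, because $\phi^*(u)\ge u$ with equality at zero.

We must therefore show that $V_T/T^{1-\alpha}$ tends to $G(0)$ in part 1), and to $G(\kappa_\alpha/b)$ in parts 2) and 3).

### A. Tail of Algorithm 1

**Proposition 1.** *Let $c>c_1:=c_0(1+\epsilon)^{1-\alpha}$. For large $T$, Algorithm 1 satisfies*
$$\mathbb P(R_T\ge z)\le Ke^{-I_c(z)}\quad\text{for all }z\ge0.$$
*It deviates from $\pi^*$ with probability at most $Ke^{-T/K}$.*

*Proof.* Define
$$W(\tau,z)=(\tau+\epsilon)\,I_{c_0}\!\Big(\frac z{\tau+\epsilon}\Big).$$
Then $W(0,0)=0$ and $W(1,\cdot)=I_{c_1}$. Differentiation gives
$$W_z=I'_{c_0}\Big(\frac z{\tau+\epsilon}\Big),\qquad W_\tau=-H_{c_0}(W_z).$$
Since $1/\alpha\ge2$, the gradient of $W$ is bounded and Lipschitz on $[0,1]\times[-C_{\max},C_{\max}]$.

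Put $\Phi_k=TW(k/T,S_k/T)$. In a block of length $m$ starting at $k$, the algorithm uses $\lambda=W_z(k/T,S_k/T)$, which lies in a fixed compact interval. Taylor's formula gives
$$\Phi_{k+m}\le\Phi_k+\lambda(S_{k+m}-S_k)-mH_{c_0}(\lambda)+Km^2/T.$$
By (5) and Lemma 2(b), the conditional expectation of $e^{\Phi_{k+m}}$ at time $k$ is at most $Ke^{\Phi_k}$. There are at most $\sqrt T+1$ blocks, so
$$\mathbb E\exp\big(TI_{c_1}(S_T/T)\big)\le e^{K\sqrt T}.\tag{8}$$

Choose $\eta>0$ with $I'_{c_0}(\eta/\epsilon)\le\lambda_0$. We bound $\mathbb P(S_T\ge rT)$ in two cases.

*Case 1: $r\ge\eta$.* Here $I_{c_1}(r)-I_c(r)$ is bounded below by a positive constant. For large $T$, Markov's inequality and (8) give the bound $e^{-TI_c(r)}$, uniformly in $r$.

*Case 2: $0\le r\le\eta$.* The algorithm follows $\pi^*$ until $S_k$ first reaches $rT$. Hence this event has the same probability as under $\pi^*$. Apply Lemma 2(b) with $\lambda=I_{c_0}'(r)\le\lambda_0$:
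$$\mathbb P\Big(\max_{k\le T}S_k\ge rT\Big)\le Ke^{-T(\lambda r-H_{c_0}(\lambda))}=Ke^{-TI_{c_0}(r)}.$$

The first claim follows because $TI_c(zT^{-\alpha})=I_c(z)$. The second follows from Case 2 with $r=\eta$. ∎

### B. Upper Bounds

In parts 2) and 3), use Algorithm 1. It differs from $\pi^*$ with exponentially small probability, and $|S_T|\le C_{\max}T$. So we still have $R_T\Rightarrow R$ and $\mathbb ER_T^2\le K$.

Fix $t$ and $\nu>c/b$. By Lemma 1, and because $|\phi^*(u)|\le|u|$ for $u\le0$, a sufficiently small $\zeta>0$ satisfies
$$\big|\phi^*((z-t)/\nu)\big|^{1+\zeta}\le K\big(1+z^2+e^{(1-\zeta)I_c(z)}\big)\quad\text{for all }z.$$
Proposition 1 now shows that the variables $\phi^*((R_T-t)/\nu)$ are uniformly integrable. Hence $L(\nu,t;R_T)\to L(\nu,t;R)$, and (2) gives
$$\limsup_T\rho(R_T)\le G(c/b).$$
By the choice of $c_0$ and $\epsilon$, the constant $c$ can be taken arbitrarily close to $\kappa_\alpha$.

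In part 1), use $\pi^*$. Azuma's inequality gives $\mathbb P(|R_T|\ge z)\le Ke^{-z^2/K}$, while $\log\phi^*(u)=o(u^2)$ by Lemma 1. Uniform integrability therefore holds for every $\nu>0$, and $\limsup_T\rho(R_T)\le G(0)$.

### C. Lower Bounds

Take any policies and any subsequence of horizons along which $\rho(R_T)\to\ell<\infty$. By (7) and $\rho\ge\mathbb E$, the means $\mathbb ER_T$ are bounded. In particular, $\mathbb ES_T=o(T)$.

Choose $(\nu_T,t_T)$ with $L_T:=L(\nu_T,t_T;R_T)\le\rho(R_T)+1/T$. For every $y$ with $\phi(y)<\infty$, the definition of $\phi^*$ gives
$$L_T\ge(1-y)t_T+y\,\mathbb ER_T+\nu_T(\beta-\phi(y)).$$
Taking $y=1$ shows that $\nu_T$ is bounded. Taking $y$ slightly above and slightly below $1$ then shows that $t_T$ is bounded. Pass to a subsequence with $(\nu_T,t_T)\to(\nu,t)$, where $\nu\ge0$.

Fix $\nu'>\nu$ and $t'>t$, and put
$$f(z)=\nu'\phi^*\Big(\frac{z-t'}{\nu'}\Big)=\sup_{y\ge0}\{y(z-t')-\nu'\phi(y)\}.$$
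This function is finite by Lemma 1. The supremum is nonincreasing in both $\nu'$ and $t'$, so
$$\limsup_T\mathbb Ef(R_T)\le\ell-t-\beta\nu.\tag{9}$$

*Step 1: the central part of the distribution.* We have $\liminf_T\mathbb Ef(R_T)\ge\mathbb Ef(R)$. For $\alpha=1/2$ this is Lemma 3. For $\alpha<1/2$ it follows from Jensen's inequality and (7). Combining it with (9),
$$\ell\ge L(\nu',t';R)-(t'-t)-\beta(\nu'-\nu).$$
The first term on the right is at least $G(\nu)$. Letting $\nu'\downarrow\nu$ and $t'\downarrow t$ yields
$$\ell\ge G(\nu).\tag{10}$$
Since $G(\nu)\ge G(0)$, part 1) is proved.

*Step 2: the floor on $\nu$.* Consider parts 2) and 3). From $f(z)\ge z-t'$, (7) and (9), we get $\mathbb Ef(R_T)^+\le K$. For $r>0$ and large $T$, it follows that
$$\mathbb P(S_T\ge rT)\le K/f(rT^\alpha).$$
By Lemma 1, $\log f(rT^\alpha)\sim TI_{b\nu'}(r)$. Since $\nu'>\nu$ is arbitrary,
$$\limsup_T\frac1T\log\mathbb P(S_T\ge rT)\le-I_c(r)\quad\text{for all }r>0,\ c>b\nu.\tag{11}$$

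For $\lambda,\zeta>0$, splitting the range of $S_T/T$ into intervals of length $\zeta$ gives
$$\mathbb Ee^{\lambda S_T}\le e^{\lambda\zeta T}\Big(1+\sum_{1\le i\le C_{\max}/\zeta}e^{\lambda i\zeta T}\,\mathbb P(S_T\ge i\zeta T)\Big).$$
Insert (11) and let $\zeta\downarrow0$:
$$\limsup_T\frac1T\log\mathbb Ee^{\lambda S_T}\le\max_{r\ge0}\{\lambda r-I_c(r)\}=H_c(\lambda).\tag{12}$$
By Lemma 2(c), the left side is at least $\Lambda(\lambda)$. Thus every $c>b\nu$ satisfies $c\ge\kappa_\alpha$, which means $\nu\ge\kappa_\alpha/b$. Together with (10), this proves parts 2) and 3).

### D. Markov Policies

For Markov policies under the hypotheses of Theorem 3, Lemma 4 bounds the left side of (12) below by $\Lambda^{\pi^*}(\lambda)$. The same argument then gives $\ell\ge G(\kappa_\alpha^*/b)$.

The policy $\pi^*$ attains this limit. To see this, apply Theorem 2 to the MDP in which only the actions of $\pi^*$ are available. This proves Theorem 3.

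### E. Linear Growth

In part 4), convexity gives $\phi(y+z)\le\phi(y)+bz$ for $z\ge0$. Hence
$$Y=1-\delta+\delta\mathbf 1_A/\mathbb P(A)$$
is feasible for every event $A$ of positive probability. It follows that
$$\rho(S_T)\ge(1-\delta)\mathbb ES_T+\delta\operatorname{ess\,sup}S_T.$$
For fixed $\lambda>0$, Lemma 2(c) gives $\operatorname{ess\,sup}S_T\ge T\Lambda(\lambda)/\lambda-K$. With (7), we obtain $\liminf V_T/T\ge\delta d$.

For the converse, some deterministic stationary policy $\pi_\infty$ has $\Lambda^{\pi_\infty}(\lambda)/\lambda\to d$, since there are finitely many such policies. A Perron root is at least the geometric mean of the matrix entries along any cycle. So $C-g$ has average at most $d$ on every cycle in the transition graph of $\pi_\infty$. Decomposing paths into cycles shows that $S_n\le nd+K$ surely under $\pi_\infty$.

Follow $\pi^*$ until $S_k>T^{2/3}$, and follow $\pi_\infty$ afterwards. The switching event $A$ has probability $p_T\to0$ by the maximal form of Azuma's inequality. Moreover,
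$$S_T\le T^{2/3}+K+dT\,\mathbf 1_A.$$
It remains to show that $\limsup_T\rho(\mathbf 1_A)\le\delta$, for which we may assume $p_T>0$. If $Y$ is feasible and $\theta_T=\mathbb E[Y\mathbf 1_A]$, Jensen's inequality gives
$$p_T\,\phi\Big(\frac{\theta_T}{p_T}\Big)+(1-p_T)\,\phi\Big(\frac{1-\theta_T}{1-p_T}\Big)\le\beta.$$
By lower semicontinuity, every positive limit point $\theta$ of $\theta_T$ satisfies $b\theta+\phi(1-\theta)\le\beta$. Hence $\theta\le\delta$. ∎

## APPENDIX B
## PROOF OF THEOREM 4

We use the MDP of Section V-B, and begin with part 2).

### A. The Gain from Memory

Suppose $\psi\to\infty$ and $\liminf\psi(s)/\sqrt s<\infty$. Then $\psi$ is finite and continuous. There are $s_0>0$ and $s_n\to\infty$ such that the positive numbers $b_n=\psi(s_n)/\sqrt{s_n}$ are bounded and
$$\psi(s)\ge\tfrac12b_n\sqrt s\quad\text{for }s_0\le s\le s_n.\tag{13}$$
If the lower limit is positive, take $s_0$ large and a sequence attaining the lower limit. If it is zero, take $\psi(s_0)>0$ and let $s_n$ minimize $\psi(s)/\sqrt s$ on $[s_0,s_0+n]$.

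Put $D=4\log(1/p)$, and consider the horizons $T=\lfloor s_n/D\rfloor$ for large $n$.

*Step 1: a policy with memory.* Play the risky action until $M_k\ge pT$, and the safe action afterwards. Let $M^*$ be the maximum up to time $T$ of the walk obtained by always playing the risky action with the same randomness. Then
$$M_T\le2M^*,\qquad M_T\le2pT+1\le3pT.$$
By (6), $\Lambda^{\pi^*}(\lambda)\le p\lambda^2$ for $\lambda\le1$. For $0<r\le3pT$, the exponential maximal inequality with $\lambda=r/(4pT)$ gives
$$\mathbb P(M_T\ge r)\le\mathbb P(M^*\ge r/2)\le e^{-r^2/(16pT)}.$$
Thus $U=M_T^+/(4\sqrt{pT})$ satisfies $\mathbb P(U\ge z)\le e^{-z^2}$ for all $z\ge0$. Also $U^2/2\le s_n$.

For every $Y\ge0$ we claim that
$$YU\le Ue^{U^2/2}+\sqrt{2s_0}\,Y+3\phi(Y)/b_n.$$
The first term suffices if $Y\le e^{U^2/2}$, and the second if $U^2/2\le s_0$. In the remaining case, (13) gives $\phi(Y)/Y\ge\psi(U^2/2)\ge b_nU/3$, so the third term suffices.

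The tail bound implies $\mathbb E[Ue^{U^2/2}]\le3$. Since $b_n$ is bounded, (1) gives $\rho(U)\le K_0/b_n$, where $K_0$ does not depend on $p$ or $n$. Therefore
$$V_T\le1+4K_0\sqrt{pT}/b_n.\tag{14}$$

*Step 2: Markov policies.* We claim that, for large $n$,
$$V_T^{\rm M}\ge\frac{\beta T}{3\psi(s_n)}=(1+o(1))\frac{\beta\sqrt T}{3b_n\sqrt D}.\tag{15}$$
Suppose some Markov policies have a smaller premium along a subsequence. Since $\psi(s_n)\to\infty$, they satisfy $\mathbb ES_T=o(T)$.

For $\lambda=2D$, formula (6) gives $\Lambda^{\pi^*}(\lambda)\ge(1-p)\lambda-\log(1/p)\ge3\lambda/4$. Let $A=\{S_T\ge T/2\}$. By Lemma 4 and $S_T\le T+1$,
$$e^{3\lambda T/4-o(T)}\le\mathbb Ee^{\lambda S_T}\le e^{\lambda T/2}+\mathbb P(A)e^{\lambda(T+1)}.$$
Hence $\mathbb P(A)\ge e^{-DT}\ge e^{-s_n}$ for large $n$.

Take $\theta=0.9\beta/\psi(s_n)$ and $Y=1-\theta+\theta\mathbf 1_A/\mathbb P(A)$. By convexity and $\theta\to0$,
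$$\mathbb E\phi(Y)\le\phi(1-\theta)+\theta\psi(s_n)\le\beta$$
for large $n$. Thus $\rho(S_T)\ge\theta T/2-1$, which eventually exceeds the bound in (15). This contradiction proves the claim.

By (14) and (15), the upper limit of $V_T/V_T^{\rm M}$ along these horizons is at most $(24K_0/\beta)\sqrt{p\log(1/p)}$. Taking $p$ small proves part 2).

### B. Necessity of the Growth Condition

Sufficiency in part 1) is Theorem 2, part 1). Suppose the growth condition fails.

If $\phi$ is superlinear, the preceding argument gives an MDP and a sequence of horizons with $V_T\le V_T^{\rm M}/2$ and $V_T^{\rm M}\ge\sqrt T/K$. So $\pi^*$ is not asymptotically optimal.

If $\psi$ is bounded, apply Theorem 2, part 4), to the two-state MDP and to its restriction to $\pi^*$. By (6), $V_T\sim\delta pT$, while the premium of $\pi^*$ is asymptotic to $\delta(1-p)T$. This proves part 1).

### C. Incompatible Divergences

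The ratio $\Lambda^{\pi^*}(\lambda)/\lambda$ increases strictly from $0$ to $1-p$. Let $\bar\lambda$ be the point where it equals $p$. We have $\bar\lambda<2$, because $\log(1+(e^2-1)p)>4p$ for $0<p\le1/10$.

On $[0,2]$, the tilted probability $q=pe^\lambda/(1-p+pe^\lambda)$ is below $1/2$. The third derivative of $\Lambda^{\pi^*}$ is $q(1-q)(1-2q)$, which is therefore positive there. It follows that $\Lambda^{\pi^*}(\lambda)/\lambda^2$ increases on $(0,\bar\lambda]$. Beyond $\bar\lambda$ we have $\Lambda(\lambda)=p\lambda$.

Consequently the supremum in (4) is attained at $\bar\lambda$ for every $\alpha$, and $H_{\kappa_\alpha}(\bar\lambda)=p\bar\lambda$. Write $I^{(i)}(r)=(r/\kappa_{\alpha_i})^{1/\alpha_i}$. On $r\ge0$, the function $\bar\lambda r-I^{(i)}(r)$ has maximum $p\bar\lambda$, attained only at $r=p/(1-\alpha_i)$. The two maximizers differ, so
$$\max_{r\ge0}\big\{\bar\lambda r-\max(I^{(1)}(r),I^{(2)}(r))\big\}<p\bar\lambda=\Lambda(\bar\lambda).\tag{16}$$

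Suppose one sequence of policies is asymptotically optimal for both divergences. Run the argument of Appendix A-C for each of them, passing to a common subsequence. For divergence $i$ we have $\ell=\beta_i\kappa_{\alpha_i}/b_i$, so (10) forces $b_i\nu\le\kappa_{\alpha_i}$.

Letting $c\downarrow\kappa_{\alpha_i}$ shows that (11) holds with each rate $I^{(i)}$, and hence with their maximum. The derivation of (12) then bounds the growth rate of $\mathbb Ee^{\bar\lambda S_T}$ by the left side of (16). This contradicts Lemma 2(c), and proves part 3). ∎

## APPENDIX C
## TECHNICAL LEMMAS

**Lemma 1.** *If $\psi(s)\sim bs^\alpha$ with $b,\alpha>0$, then $\phi^*$ is finite and $\log\phi^*(u)\sim(u/b)^{1/\alpha}$ as $u\to\infty$. If $\psi(s)/\sqrt s\to\infty$, then $\phi^*$ is finite and $\log\phi^*(u)=o(u^2)$.*

*Proof.* Suppose $\psi(s)\ge b's^\alpha$ for $s\ge s_0$, and let $u\ge0$. Then $uy-\phi(y)\le0$ once $\log y\ge\max\{s_0,(u/b')^{1/\alpha}\}$. Hence
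$$\phi^*(u)\le u\exp\max\{s_0,(u/b')^{1/\alpha}\}.$$
Next suppose $\psi(s)\le b''s^\alpha$ for large $s$. For large $u$, the choice $\log y=((u-1)/b'')^{1/\alpha}$ gives $\phi^*(u)\ge y$.

The first claim follows by letting $b'\uparrow b$ and $b''\downarrow b$. For the second, take $\alpha=1/2$ and $b'$ arbitrarily large. ∎

**Lemma 2.** *Let $\pi$ be deterministic and stationary.*

(a) *$\Lambda^\pi(\lambda)/\lambda$ is nondecreasing, with values in $[0,C_{\max}]$. Both $\Lambda$ and $\Lambda^{\pi^*}$ equal $\sigma^2\lambda^2/2+o(\lambda^2)$ as $\lambda\downarrow0$.*

(b) *Under $\pi$, from any initial state,*
$$\mathbb Ee^{\lambda S_n}\le Ke^{n\Lambda^\pi(\lambda)},\qquad\mathbb P\Big(\max_{k\le n}S_k\ge r\Big)\le Ke^{-\lambda r+n\Lambda^\pi(\lambda)}.$$

(c) *Under every policy, $\mathbb Ee^{\lambda S_n}\ge e^{n\Lambda(\lambda)}/K$.*

*The constant $K$ is uniform for $\lambda$ in compact subsets of $[0,\infty)$.*

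*Proof.* Let $u>0$ be the normalized right Perron vector for $(\pi,\lambda)$, which is continuous in $\lambda$. Under $\pi$, the process $e^{\lambda S_n-n\Lambda^\pi(\lambda)}u(x_n)$ is a martingale. Hence $\Lambda^\pi(\lambda)=\lim_n n^{-1}\log\mathbb Ee^{\lambda S_n}$. This function is convex, vanishes at zero, and lies in $[0,\lambda C_{\max}]$ by (7) and Jensen's inequality. The first assertion of (a) follows. Part (b) follows from the martingale property and Doob's inequality.

It is classical that $\Lambda^\pi$ is analytic, and that its first two derivatives at zero are the asymptotic mean and variance of $S_n$ per step. By (3) and irreducibility, the first derivative is positive unless $\pi$ uses only actions with $\Delta=0$. In that case the second derivative is the stationary mean of $v$. This mean is at least $\sigma^2$, with equality for $\pi^*$. Minimizing over finitely many policies completes (a).

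For (c), let $\pi$ minimize $\Lambda^\pi(\lambda)$. We claim that
$$e^{\lambda(C(x,a)-g)}Pu(x,a)\ge e^{\Lambda(\lambda)}u(x)\quad\text{for all }(x,a).$$
Otherwise, changing one action gives an irreducible matrix $B$ with $Bu\le e^{\Lambda(\lambda)}u$, strictly in one coordinate. Multiplying by the positive left Perron vector of $B$ shows that its Perron root is below $e^{\Lambda(\lambda)}$, a contradiction. Thus $e^{\lambda S_n-n\Lambda(\lambda)}u(x_n)$ is a submartingale under every policy. ∎

**Lemma 3.** *Let $f$ be finite, convex and nondecreasing. For any sequence of policies with $\mathbb ES_T=o(T)$,*
$$\liminf_T\mathbb Ef(S_T/\sqrt T)\ge\mathbb Ef(\sigma N).$$

*Proof.* The function $f$ is an increasing limit of maxima of finitely many supporting lines. Each such maximum can be uniformly approximated by mollification. We may therefore assume that $f$ is smooth, with bounded derivatives of all positive orders. By (3), we may then replace $S_T$ by $M_T$.

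The optimality equation of the second MDP in Section III gives a function $w$ with $v+Pw-w\ge\sigma^2$ wherever $\Delta=0$. There are finitely many state-action pairs, so for some $K$,
$$v-\sigma^2\ge w-Pw-K\Delta\quad\text{at all }(x,a).\tag{17}$$

Let $F(\tau,z)=\mathbb Ef(z+\sigma\sqrt{1-\tau}\,N)$. Then $F_z\ge0$, $F_{zz}\ge0$ and $F_\tau=-\sigma^2F_{zz}/2$. Write $F_k,F_k',F_k''$ for $F,F_z,F_{zz}$ evaluated at $(k/T,M_k/\sqrt T)$. Conditioning on the history through $a_k$ and using Taylor's formula,
$$\mathbb E[F_{k+1}-F_k]=\mathbb E\Big[\frac{F'_k\Delta_k}{\sqrt T}+\frac{F''_k\,(\Delta_k^2+v(x_k,a_k)-\sigma^2)}{2T}\Big]+O(T^{-3/2}).$$
Drop the nonnegative terms $F_k'\Delta_k$ and $F_k''\Delta_k^2$, apply (17), and sum over $k$:
$$\mathbb Ef\Big(\frac{M_T}{\sqrt T}\Big)-\mathbb Ef(\sigma N)\ge\frac1{2T}\,\mathbb E\sum_{k<T}F_k''\,\big(w(x_k)-w(x_{k+1})\big)-\frac KT\,\mathbb E\sum_{k<T}\Delta_k-\frac K{\sqrt T}.$$
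Since $|F''_{k+1}-F''_k|\le K/\sqrt T$, summation by parts bounds the first sum in absolute value by $K\sqrt T$. By (3), the second sum has expectation $\mathbb ES_T+O(1)=o(T)$. ∎

**Lemma 4.** *Under the hypotheses of Theorem 3, any sequence of Markov policies with $\mathbb ES_T=o(T)$ satisfies, for each $\lambda>0$,*
$$\mathbb Ee^{\lambda S_T}\ge\exp\big(T\Lambda^{\pi^*}(\lambda)-o(T)\big).$$

*Proof.* Let $\mu_k$ be the law of $x_k$. Put
$$\epsilon_k(x)=1-\pi_k(\pi^*(x)|x),\qquad e_k=\sum_x\mu_k(x)\epsilon_k(x).$$
Every action other than $\pi^*(x)$ has $\Delta>0$, so (3) gives $\sum_ke_k=o(T)$.

Let $P^*$ and $\mu^*$ be the transition matrix and stationary law of $\pi^*$. We have $\|\mu_{k+1}-\mu_kP^*\|_1\le2e_k$. Geometric ergodicity of $P^*$ then gives
$$\sum_{k<T}\|\mu_k-\mu^*\|_1\le K\Big(1+\sum_{k<T}e_k\Big)=o(T).$$
Since $\mu^*>0$, the numbers $\bar\epsilon_k=\max_x\epsilon_k(x)$ satisfy $\sum_k\bar\epsilon_k=o(T)$.

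Let $u>0$ be the Perron vector for $(\pi^*,\lambda)$. The ratio
$$\frac{e^{\lambda(C(x,a)-g)}Pu(x,a)}{e^{\Lambda^{\pi^*}(\lambda)}u(x)}$$
equals $1$ for $a=\pi^*(x)$, and is at least $e^{-K}$ for every other action. By convexity of the exponential, its average under $\pi_k(\cdot|x)$ is at least $e^{-K\bar\epsilon_k}$. Iterating conditional expectations yields
$$\mathbb E\big[e^{\lambda S_T}u(x_T)\big]\ge u(x_0)\exp\Big(T\Lambda^{\pi^*}(\lambda)-K\sum_{k<T}\bar\epsilon_k\Big),$$
which proves the lemma. ∎

## REFERENCES

[1] X. Ni and L. Lai, "Risk-Sensitive Reinforcement Learning with ϕ-Divergence-Risk," *IEEE Transactions on Information Theory*, 2025, doi: 10.1109/TIT.2025.3569697.

[2] A. Ahmadi-Javid, "Entropic Value-at-Risk: A New Coherent Risk Measure," *Journal of Optimization Theory and Applications*, vol. 155, pp. 1105–1123, 2012.

[3] N. Bäuerle and J. Ott, "Markov Decision Processes with Average-Value-at-Risk Criteria," *Mathematical Methods of Operations Research*, vol. 74, pp. 361–379, 2011.

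[4] K. Wang, D. Liang, N. Kallus, and W. Sun, "A Reductions Approach to Risk-Sensitive Reinforcement Learning with Optimized Certainty Equivalents," arXiv:2403.06323, 2024.

[5] C. Chávez and Y. Li, "Sample Complexity for Markov Decision Processes and Stochastic Optimal Control with Static Risk Measures," arXiv:2604.04795, 2026.

[6] J. L. Hau, M. Petrik, and M. Ghavamzadeh, "Entropic Risk Optimization in Discounted MDPs," in *Proc. AISTATS*, 2023, pp. 47–76.

[7] H. Föllmer and T. Knispel, "Entropic Risk Measures: Coherence vs. Convexity, Model Ambiguity and Robust Large Deviations," *Stochastics and Dynamics*, vol. 11, 2011.

[8] H. Föllmer and T. Knispel, "Convex Capital Requirements for Large Portfolios," in *Stochastic Analysis and Applications to Finance*. World Scientific, 2012.

[9] T. Knispel, R. J. A. Laeven, and G. Svindland, "Asymptotic Analysis of Risk Premia Induced by Law-Invariant Risk Measures," arXiv preprint, 2021.

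[10] M. Nendel, "Asymptotic Behaviour of Unexpected Losses and Risk Ratios for Co-Monotonic Alternatives," arXiv:2605.18049, 2026.

[11] P. Mandl, "On the Variance in Controlled Markov Chains," *Kybernetika*, vol. 7, 1971.

[12] P. Mandl, "Estimation and Control in Markov Chains," *Advances in Applied Probability*, vol. 6, 1974.

[13] R. A. Howard and J. E. Matheson, "Risk-Sensitive Markov Decision Processes," *Management Science*, vol. 18, pp. 356–369, 1972.

[14] A. Marthe, S. Bounan, A. Garivier, and C. Vernade, "Efficient Risk-Sensitive Planning via Entropic Risk Measures," arXiv:2502.20423, 2025.

[15] D. Blackwell, "An Analog of the Minimax Theorem for Vector Payoffs," *Pacific Journal of Mathematics*, vol. 6, pp. 1–8, 1956.

[16] S. Peng, "Law of Large Numbers and Central Limit Theorem under Nonlinear Expectations," *Probability, Uncertainty and Quantitative Risk*, vol. 4, 2019.

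[17] V. Bruyère, E. Filiot, M. Randour, and J.-F. Raskin, "Meet Your Expectations with Guarantees: Beyond Worst-Case Synthesis in Quantitative Games," *Information and Computation*, vol. 254, 2017.

[18] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
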